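# A Short Proof of the Performance Bounds for Two-Dimensional Visual Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a player who must locate one target among $M\times M$ segments from noisy inspections, paying one unit per inspection and $L$ for a wrong answer. Naghshvar and Javidi gave a lower bound on the optimal cost and upper bounds for two policies, maximum likelihood and greedy maximization of the Extrinsic Jensen–Shannon divergence. This paper gives short, self-contained proofs under their assumptions: the noise is symmetric, does not improve with the size of the inspected region, and has a log-likelihood ratio with a bounded moment of order above one.**

**The upper bounds come from one bounded potential evaluated at two values of a parameter, with no estimate of the excess over a boundary. The bounds are proved with two corrections, both necessary. The lower bound is capped at $L$, and when $M$ stays bounded the constants are those of that resolution rather than their limits.**

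## I. Introduction

This paper revisits the visual search problem of Naghshvar and Javidi [1]. Their bounds have the form familiar from Burnashev's work on feedback coding [2]. One term, of order $\log M^2$ for the best policy, pays for finding a candidate. A second, of order $\log L$, pays for confirming it at a faster rate.

The difficulty in the upper bound is to separate these two rates, since the belief may pass between the two regimes many times. The sketch in [1] attributes this step to Doob's stopping theorem. Naghshvar, Javidi, and Wigger [3] carry it out for finite alphabets, through a lemma on submartingales with two drifts that requires bounded jumps. Yang *et al.* [4] sharpen that analysis for a particular encoder on binary channels. Yavas [5] allows unbounded log-likelihood ratios for the same kind of encoder, by estimating overshoots, ruin probabilities, and recovery times.

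We avoid following the belief across a boundary at all. Let $Y$ be the posterior odds against the true location. The earlier proofs track $\log Y$, whereas we track $\log(1+Y/\delta)$. This quantity is nonnegative, and its expected decrease is exactly a Kullback–Leibler divergence. Summing the decreases therefore bounds the number of steps taken while the odds are well above $\delta$. Two choices of $\delta$ give two linear inequalities, and the upper bound is a weighted sum of them. To our knowledge this use of the potential is new. The remaining ingredient, a cut at the posterior median, goes back to Horstein [6]. Its analysis by Jensen's inequality is that of [1], with the four cases merged into one.

For the lower bound, [1] refers to a modification of an argument in [7]. The simplest related converse we know, by Berlin *et al.* [8], concerns finite alphabets and splits the search when the belief crosses a threshold. We keep the two-part structure but split at a fixed time, so there is again no jump to control. The first part is Arimoto's strong converse argument [9], extended to feedback in [10]. The second uses a potential that also appears, together with Rényi entropy, in Yavas's converse [11]. Everything needed is proved below.

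Section II sets up the problem and Section III defines the two policies. Section IV states the bounds and relates them to [1], and Section V concludes. The proofs are in the Appendix.

Notation: Logarithms are natural, which does not affect the asymptotic bounds. We write $D(q\|q')=\int q\log(q/q')$ and $[x]^+=\max\{x,0\}$. For a probability vector $\boldsymbol\rho$, let $\rho^*=\max_i\rho_i$.

## II. Problem Formulation

Let $M\ge2$ and $N=M^2$. Number the segments row by row, so that $\Omega=\{1,\dots,N\}$. The location $\theta$ of the target is uniform on $\Omega$.

At each time $t$ the player inspects a nonempty region $A(t)\subseteq\Omega$. A region of size $n$ returns an outcome with density $f_{n,M}$ if it contains $\theta$, and with density $\bar f_{n,M}$ otherwise. Given $\theta$ and the region, the outcome is independent of the past. Regions may be chosen at random and may depend on the history $\mathcal F(t)$.

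At a stopping time $\tau$ the player declares $\hat\theta$. For a penalty $L>1$, the cost of a policy $\pi$ is
$$V_\pi=\mathbb E[\tau]+L\,P(\hat\theta\ne\theta).$$
Let $V^*$ be the infimum of $V_\pi$ over all policies.

## III. Heuristics

Both policies depend only on the belief $\rho_i(t)=P(\theta=i\mid\mathcal F(t))$. Both stop as soon as $\rho^*(t)\ge1-L^{-1}$ and declare a most likely segment. Ties are broken by any fixed rule.

### A. Maximum Likelihood

**Definition 1.** Until it stops, policy $\pi_{ML}$ inspects a single most likely segment.

### B. Extrinsic Jensen–Shannon Divergence

Fix a belief $\boldsymbol\rho$ and a region $a$. Let $q_i$ be the density of the outcome when $\theta=i$, and put
$$q=\sum_j\rho_jq_j,\qquad r_i=\sum_{j\ne i}\frac{\rho_j}{1-\rho_i}\,q_j .$$
The Extrinsic Jensen–Shannon (EJS) divergence [1], [3] is
$$EJS(\boldsymbol\rho,a)=\sum_i\rho_iD(q_i\|r_i).$$

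**Definition 2.** Until it stops, policy $\pi_{EJS}$ inspects a region that maximizes $EJS(\boldsymbol\rho(t),a)$.

The outcome has density $q$, and the updated belief $\boldsymbol\rho'$ satisfies
$$\rho_i'=\rho_i\,\frac{q_i}{q},\qquad 1-\rho_i'=(1-\rho_i)\,\frac{r_i}{q}. \tag{1}$$
Hence, for any function $h\ge0$,
$$\mathbb E\sum_i\rho_i'\,h(\rho_i')=\sum_i\rho_i\int q_i\,h(\rho_i'). \tag{2}$$

## IV. Main Results

Suppressing the dependence on $M$, define
$$\varphi_n(\alpha)=D\big(f_{n,M}\,\|\,\alpha f_{n,M}+(1-\alpha)\bar f_{n,M}\big),\qquad 0\le\alpha\le1 .$$
This function is convex and nonnegative, and it vanishes at $1$. It is therefore nonincreasing, and $\varphi_n(\frac12)\le\frac12\varphi_n(0)$. The three assumptions are those of [1].

**Assumption 1.** *For every $M$ and $n$ there is $b\in\mathbb R$ such that $f_{n,M}(z)=\bar f_{n,M}(b-z)$ for all $z$.*

Densities are taken with respect to a measure preserved by this reflection, such as Lebesgue or counting measure. Thus $\varphi_n$ is unchanged when the two densities are exchanged. A region $a$ splits $\Omega$ into two *sides*, $a$ and $\Omega\setminus a$. If $\eta_i$ is the belief mass of the side containing $i$, then
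$$EJS(\boldsymbol\rho,a)=\sum_i\rho_i\,\varphi_{|a|}(\alpha_i),\qquad \alpha_i:=\frac{\eta_i-\rho_i}{1-\rho_i}\le\eta_i. \tag{3}$$

**Assumption 2.** *For every $M$, $n<N$, and $\alpha\in[0,1]$, we have $\varphi_n(\alpha)\ge\varphi_{n+1}(\alpha)$.*

**Assumption 3.** *There is $\gamma>1$ such that*
$$\Gamma:=\sup_{M}\max_{n\le N}\int f_{n,M}\left|\log\frac{f_{n,M}}{\bar f_{n,M}}\right|^\gamma<\infty .$$

By Assumptions 1 and 3, the two densities have the same null sets, so every $\rho_i(t)$ lies in $(0,1)$ almost surely. Also, $\varphi_n(0)\le\Gamma^{1/\gamma}$.

### A. Lower and Upper Bounds

Let
$$D_M=\varphi_1(0),\qquad \overline C_M=\varphi_1(\tfrac12),\qquad \underline C_M=\varphi_{\lfloor N/2\rfloor}(\tfrac12).$$
As in [1], their limits as $M\to\infty$ are taken to exist, and are denoted by $D_{\max}$, $C_{\max}$, and $C_{\min}$ respectively. Each bound below is asserted when its denominators, and their limits, are positive. These denominators are then bounded away from zero over the resolutions concerned.

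**Theorem 1** (Lower Bound)**.** *Under Assumptions 1–3, as $LM\to\infty$,*
$$V^*\ge\min\left\{L,\ \frac{\log M^2}{\overline C_M}+\frac{\log L}{D_M}\right\}(1-o(1)). \tag{4}$$
*If $L\ge(\log M^2)/\overline C_M$, the minimum may be replaced by its second term.*

**Theorem 2** (Upper Bound)**.** *Under Assumptions 1–3, as $LM\to\infty$,*
$$V_{\pi_{ML}}\le\left(\frac{\log M^2}{D_M/M^2}+\frac{\log L}{D_M}\right)(1+o(1)), \tag{5}$$
$$V_{\pi_{EJS}}\le\left(\frac{\log M^2}{\underline C_M}+\frac{\log L}{D_M}\right)(1+o(1)). \tag{6}$$

When $M\to\infty$, with $L>1$ varying arbitrarily, the constants may be replaced by $D_{\max}$, $C_{\max}$, and $C_{\min}$. This gives the expressions in [1].

**Remark 1.** The statements above differ from those printed in [1] in two respects, and both changes are necessary.

1. The lower bound in [1] has no cap at $L$. Guessing at time zero costs at most $L$, so the uncapped bound fails when $L$ is fixed and $M\to\infty$. A restriction on $L$ like ours appears in [7, Theorem 2].
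2. The limiting constants are used in [1] even when $M$ is fixed and $L\to\infty$. In that regime, (4)–(6) show that all three costs are asymptotic to $(\log L)/D_M$. So the printed upper bounds hold there exactly when $D_M\ge D_{\max}$, and the printed lower bound exactly when $D_M\le D_{\max}$.

**Example 1.** If the densities depend on neither $n$ nor $M$, the constants equal their limits. Theorem 2 is then the printed statement in every regime.

**Example 2.** Suppose an inspection reports whether $\theta\in a$, and errs with probability $p_{|a|/N}$. Let $r\mapsto p_r\in(0,\frac12)$ be continuous and strictly increasing on $[0,1]$. Assumptions 1 and 3 are immediate, and Assumption 2 follows from the data processing inequality. Here $D_M<D_{\max}$ for every $M$, so the second correction is needed.

### B. Inspection Constraints

The proof of (6) compares the chosen region only with single segments and with the threshold regions $\{1,\dots,k\}$ and $\{k,\dots,N\}$. Hence (6) remains valid, as asserted in [1], when $\pi_{EJS}$ maximizes over any family containing these regions.

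## V. Discussion and Future Work

The proof of Theorem 2 gives the explicit bound (13). If $\int f_{n,M}^2/\bar f_{n,M}$ is uniformly bounded, then the loss $\varepsilon(\beta)$ defined in Lemma 1 is $O(\beta)$. Taking $\beta=1/\log(NL)$ then replaces the factor $1+o(1)$ in (6) by an additive $O(\log\log(NL))$. This is the order obtained in [3] for bounded likelihood ratios.

The longer analyses in [4], [5] reach an additive constant for their encoders, and we do not prove this for $\pi_{EJS}$. We also leave open the question in [1] of whether (6) holds when only rectangles or squares may be inspected.

## Appendix

Every sequence with $LM\to\infty$ has a subsequence along which either $M\to\infty$, or $M$ is fixed and $L\to\infty$. It suffices to treat these two cases. Throughout, $D=D_M$.

### A. Lower Bound

*Proof of Theorem 1:* Write $C=\overline C_M$, and note that $C\le\log2$. Fix a policy with $\mathbb E[\tau]<\infty$ and an integer $s\ge0$. Put $x=1-\rho^*(\tau)$, so that $V_\pi\ge\mathbb E[\tau+Lx]$.

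*After time $s$.* Let $W(\boldsymbol\rho)=\sum_i\rho_i\log\frac1{1-\rho_i}\ge0$. By (1)–(3) and Assumption 2,
$$\mathbb E\,W(\boldsymbol\rho')-W(\boldsymbol\rho)=\sum_i\rho_i\big[D(q_i\|r_i)-D(q_i\|q)\big]\le D .$$
Summing from time $s$ and applying Fatou's lemma gives, on $\{\tau\ge s\}$,
$$\mathbb E[W(\boldsymbol\rho(\tau))\mid\mathcal F(s)]\le W(\boldsymbol\rho(s))+D\,\mathbb E[\tau-s\mid\mathcal F(s)].$$
If $\rho^*(s)\le\frac12$, then $W(\boldsymbol\rho(s))\le\log2$. At the stopping time, using $\log(LDx)\le LDx-1$,
$$W(\boldsymbol\rho(\tau))\ge(1-x)\log\tfrac1x\ge\log\tfrac1x-1\ge\log(LD)-LDx .$$
Therefore, on $\{\tau\ge s,\ \rho^*(s)\le\frac12\}$,
$$\mathbb E[\tau-s+Lx\mid\mathcal F(s)]\ge B:=\frac{[\log(LD/2)]^+}{D}. \tag{7}$$
For fixed $M$, the choice $s=0$ already proves (4).

*Before time $s$.* Let $0<u\le1$ and $g=\frac12(f_{|a|,M}+\bar f_{|a|,M})$. Since $w=\log(q_i/g)\le\log2$, we have $e^{uw}\le1+uw+u^2w^2$ and $w^2\le e^{-w}$. Integrating against $q_i$ gives
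$$\int q_i\,(q_i/g)^u\le1+u\varphi_{|a|}(\tfrac12)+u^2\le e^{u(C+u)} .$$
Let $\|\cdot\|$ be the $\ell_{1+u}$ norm. By (1) and Jensen's inequality for the density $g$,
$$\mathbb E\|\boldsymbol\rho'\|=\int g\,\big\|(\rho_iq_i/g)_i\big\|\le\Big(\sum_i\rho_i^{1+u}\int q_i\,(q_i/g)^u\Big)^{\frac1{1+u}}\le e^{\frac{u(C+u)}{1+u}}\|\boldsymbol\rho\| .$$
Now take $s=\lfloor(\log N)/(C+2u)\rfloor$ and $\sigma=\min\{\tau,s\}$. Since $\|\boldsymbol\rho(0)\|=N^{-u/(1+u)}$, iterating gives
$$\mathbb E\,\rho^*(\sigma)\le\mathbb E\|\boldsymbol\rho(\sigma)\|\le e^{-\frac u{1+u}(\log N-s(C+u))}\le N^{-u^2/6}, \tag{8}$$
where the last step uses $1+u\le2$ and $C+2u\le3$.

*Combining the two parts.* Condition on $\mathcal F(\sigma)$. If $\tau<s$, the expected cost is at least $L(1-\rho^*(\sigma))$. If $\tau\ge s$ and $\rho^*(\sigma)\le\frac12$, it is at least $s+B$ by (7). In every case it is at least $(1-2\rho^*(\sigma))\min\{L,s+B\}$. By (8),
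$$V^*\ge\big(1-2N^{-u^2/6}\big)\min\{L,\,s+B\}.$$
As $M\to\infty$, the choice $u=(\log N)^{-1/3}$ gives (4).

Finally, if $L\ge(\log N)/C$, then $L\to\infty$. The second term of the minimum in (4) is then at most $L+(\log L)/D=L(1+o(1))$, which proves the last assertion. ∎

### B. Upper Bound

The first lemma bounds the loss caused by shifting the argument of $\varphi_n$.

**Lemma 1.** *Let $\varepsilon(\beta)=\sup_{M,n}[\varphi_n(0)-\varphi_n(\beta)]$. Then $\varepsilon(\beta)\to0$ as $\beta\to0$, and*
$$\varphi_n(\alpha')\ge\varphi_n(\alpha)-\varepsilon(\beta)\qquad\text{whenever } 0\le\alpha'-\alpha\le\beta .$$

*Proof:* Among intervals of a given length, a convex function drops most over the leftmost one. Since $\varphi_n$ is also nonincreasing, the inequality follows.

For the limit, let $\Lambda=f_{n,M}/\bar f_{n,M}$ and $\beta\le\frac14$. We have $1+\beta\Lambda\le1+\sqrt\beta$ if $\Lambda\le\beta^{-1/2}$, and $1+\beta\Lambda\le\Lambda$ otherwise. By Assumption 3,
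$$\varphi_n(0)-\varphi_n(\beta)\le\int f_{n,M}\log(1+\beta\Lambda)\le\sqrt\beta+\Gamma\big(\tfrac12\log\tfrac1\beta\big)^{1-\gamma}.\qquad∎$$

The second lemma supplies the two rates.

**Lemma 2.** *For every belief with positive entries, $\max_aEJS(\boldsymbol\rho,a)\ge\max\{\rho^*D,\ \underline C_M\}$.*

*Proof:* If a most likely segment $i$ is inspected alone, then $\alpha_i=0$, and its term in (3) equals $\rho^*D$.

Next choose a median segment $m$. The segments before it and those after it form two groups, whose masses we label $x\le y\le\frac12$. Attach $m$ to the group of mass $x$. This gives two nonempty sides, of masses $1-y$ and $y$, and $\alpha_m=x/(x+y)\le\frac12$. Using $\alpha_i\le\eta_i$ for $i\ne m$,
$$\sum_i\rho_i\alpha_i\le x(1-y)+\tfrac12(1-x-y)+y^2=\tfrac12-(y-x)(\tfrac12-y)\le\tfrac12 .$$
Let $a$ be a side with at most $\lfloor N/2\rfloor$ segments. By (3), Jensen's inequality, and Assumption 2,
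$$EJS(\boldsymbol\rho,a)\ge\varphi_{|a|}\Big(\sum_i\rho_i\alpha_i\Big)\ge\varphi_{|a|}(\tfrac12)\ge\underline C_M.\qquad∎$$

The third lemma is the main step. For $0<\delta\le1$, define
$$Y_i=\frac{1-\rho_i}{\rho_i},\qquad\beta_i=\frac\delta{\delta+Y_i},\qquad J_\delta(\boldsymbol\rho,a)=\sum_i\rho_i\,\varphi_{|a|}\big(\alpha_i+\beta_i(1-\alpha_i)\big)\ge0 .$$

**Lemma 3.** *Under any policy,*
$$\mathbb E\sum_{t<\tau}J_\delta(\boldsymbol\rho(t),A(t))\le\log\frac N\delta. \tag{9}$$

*Proof:* Let $\Phi(\boldsymbol\rho)=\sum_i\rho_i\log(1+Y_i/\delta)$. Since $\sum_i\rho_iY_i=N-1$, Jensen's inequality gives $0\le\Phi\le\log(N/\delta)$.

By (1), the updated odds are $Y_i'=Y_ir_i/q_i$, so
$$\frac{\delta+Y_i}{\delta+Y_i'}=\frac{q_i}{\beta_iq_i+(1-\beta_i)r_i}.$$
The mixture in the denominator puts weight $\alpha_i+\beta_i(1-\alpha_i)$ on $q_i$ and the rest on the other density. Hence, by (2),
$$\Phi(\boldsymbol\rho)-\mathbb E\,\Phi(\boldsymbol\rho')=\sum_i\rho_i\,D\big(q_i\,\|\,\beta_iq_i+(1-\beta_i)r_i\big)=J_\delta(\boldsymbol\rho,a).$$
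Sum this identity over $t<\min\{\tau,k\}$ and take expectations. The result is at most $\Phi(\boldsymbol\rho(0))$, because $\Phi\ge0$. Letting $k\to\infty$ gives (9) by monotone convergence. ∎

*Proof of Theorem 2:* Fix $0<\beta\le\frac14$, write $\varepsilon=\varepsilon(\beta)$, and set
$$(K_1,K_2)=\begin{cases}\big((D-\varepsilon)/N,\ \ (1-\beta)(D-\varepsilon)\big)&\text{for }\pi_{ML},\\[2pt] \big(\underline C_M-\varepsilon,\ \ (1-\beta)D-\varepsilon\big)&\text{for }\pi_{EJS}.\end{cases}$$
By Lemma 1, we may take $\beta$ small enough that $K_1>0$. Then $K_1\le K_2$, because $N\ge4$ and $\underline C_M\le D/2$.

Call a step $t<\tau$ *uncertain* if $\rho^*(t)\le1-\beta$, and *confident* otherwise. Let $T_1$ and $T_2$ count the steps of the two kinds, in whatever order they occur, so that $\tau=T_1+T_2$.

Consider a step at which
$$1-\rho^*\ge\delta/\beta. \tag{10}$$
Then $\beta_i\le\delta/(1-\rho_i)\le\beta$ for every $i$.

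- Under $\pi_{ML}$, the term of the inspected segment alone gives $J_\delta\ge\rho^*\varphi_1(\beta)\ge\rho^*(D-\varepsilon)$.
- Under $\pi_{EJS}$, Lemmas 1 and 2 give $J_\delta\ge EJS-\varepsilon\ge\max\{\rho^*D,\underline C_M\}-\varepsilon$.

So under either policy, (10) implies $J_\delta\ge K_1$ at an uncertain step and $J_\delta\ge K_2$ at a confident one.

With $\delta=\beta^2$, condition (10) holds at every uncertain step, and $J_\delta\ge0$ at the others. With $\delta=\beta^2/L$, it holds at every step, since $1-\rho^*>1/L$ before stopping. Lemma 3 therefore gives
$$K_1\mathbb E[T_1]\le\log(N/\beta^2), \tag{11}$$
$$K_1\mathbb E[T_1]+K_2\mathbb E[T_2]\le\log(N/\beta^2)+\log L. \tag{12}$$
Multiply (11) by $1/K_1-1/K_2\ge0$, multiply (12) by $1/K_2$, and add. The left side becomes $\mathbb E[\tau]$, which is thus finite. The stopping rule ensures $L\,P(\hat\theta\ne\theta)\le1$, so
$$V_\pi\le1+\frac{\log N+2\log(1/\beta)}{K_1}+\frac{\log L}{K_2}. \tag{13}$$

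For fixed $\beta$, the terms $1$ and $2\log(1/\beta)/K_1$ are negligible. They are dominated by $(\log N)/K_1$ when $M\to\infty$, and by $(\log L)/K_2$ when $M$ is fixed. Now let $\beta\to0$. By Lemma 1, the ratios of $K_1$ and $K_2$ to the corresponding denominators in (5) and (6) tend to $1$, uniformly in $M$. This proves both bounds. ∎

If $\underline C_M=0<D_M$ at some fixed resolution, the same proof runs with $D/N\le\rho^*D$ in place of $\underline C_M$. It again gives $V_{\pi_{EJS}}\le(1+o(1))(\log L)/D_M$, so Remark 1 covers this case too.
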